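# Spaces in Which Every Closed Convex Cone Is of Bishop-Phelps Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Petschke, a nontrivial, closed, convex cone in a normed space is a Bishop-Phelps cone for an equivalent norm exactly when it has a bounded convex base. Günther, Khazayel, Strugariu and Tammer base their scalarization method on Bishop-Phelps type cones, in which a seminorm replaces the norm. We determine the spaces in which this larger class contains all closed convex cones. A normed space has this property if and only if each of its closed convex sets is a countable intersection of half-spaces (the Kunen-Shelah property). In every other normed space we construct a closed, solid cone with a convex base that cannot even be approximated from outside by Bishop-Phelps type cones. Hence the property is equivalent to separability under Martin's Maximum, but not under the continuum hypothesis. We also give a characterization for arbitrary real topological-linear spaces. For vector optimization in a normed space a dichotomy follows: either seminorm-linear scalarization identifies all efficient solutions for all closed ordering cones, or it misses a Henig properly efficient solution.

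## 1 Introduction

The conic scalarization method of Kasimbeyli [13] treats a vector optimization problem in a real normed space $Y$ by means of functions $x^*+\alpha\|\cdot\|$. Up to sign, their zero sublevel sets are the cones of Bishop and Phelps [1]. Günther, Khazayel, Strugariu and Tammer [9], building on [10], replace the norm by a seminorm $\psi$ and work with the **Bishop-Phelps type cones**
$$\{y\in Y\mid x^*(y)\ge\alpha\psi(y)\}.$$
If the ordering cone itself has this form, then one seminorm-linear function describes all efficient solutions, with no convexity or compactness assumption (see Jahn [12] and [9, Sec. 4.1]). It is therefore natural to ask how restrictive this form is.

For equivalent norms the answer is due to Petschke [16]: the cone must be well-based. Seminorms give more. It is shown in [9, Ex. 3] that all polyhedral cones, and also the natural cone of $\ell_2$, are of Bishop-Phelps type. This suggests the following question:

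*In which spaces is every closed convex cone of Bishop-Phelps type?*

A nontrivial pointed cone of this type always has a convex base. In analogy with Petschke's theorem, one might expect a convex base to be sufficient as well. Recent work on Bishop-Phelps cones concerns separation and approximation with respect to a given norm (see, e.g., [5, 6, 7]), and we have not found either question in the literature.

Our main result (Theorem 7) answers both. Every closed convex cone in a normed space is of Bishop-Phelps type if and only if the space has the **Kunen-Shelah property**, studied by Granero, Jiménez, Montesinos, Moreno and Plichko [8] and by Borwein and Vanderwerff [2]. The answer does not change if one considers only solid cones with a convex base, admits discontinuous seminorms, or asks only for approximation from outside. Sufficiency is an easy extension of the formula used in [9, Ex. 3]. The contribution of this paper is the converse, which requires a counterexample in *every* normed space without the Kunen-Shelah property.

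Section 2 fixes the notation. Section 3 contains criteria for a single cone and a concrete counterexample in a space of functions with jumps. In Section 4 we carry out the general construction (Proposition 6). From it we derive the characterizations for normed spaces (Theorem 7) and topological-linear spaces (Theorem 9), as well as the scalarization dichotomy (Theorem 11). Section 5 concludes the paper.

## 2 Preliminaries

Throughout, $Y$ is a real topological-linear space with topological dual $Y^*$. If $Y$ is normed, then $\mathbb B$ is its closed unit ball and $d(y,A)$ is the distance from $y$ to a set $A$. Normed spaces need not be complete. The first uncountable ordinal is denoted by $\omega_1$.

A cone is a set $K$ with $0\in K=\mathbb R_+\cdot K$. It is nontrivial if $\{0\}\ne K\ne Y$, solid if $\operatorname{int}K\neq\emptyset$, and pointed if $\ell(K):=K\cap(-K)=\{0\}$. We put
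$$K^+:=\{y^*\in Y^*\mid y^*\ge0\text{ on }K\},\qquad K^\#:=\{y^*\in Y^*\mid y^*>0\text{ on }K\setminus\{0\}\}.$$
A nontrivial convex cone in a normed space has a convex base if and only if $K^\#\ne\emptyset$.

**Definition 1 (Bishop-Phelps type cone).** For $x^*\in Y^*$ and a seminorm $\psi$ on $Y$, the set
$$C_\psi(x^*):=\{y\in Y\mid x^*(y)\ge\psi(y)\}$$
is a **Bishop-Phelps type cone**, and $x^*+\psi$ is a **seminorm-linear function**. We say that $Y$ has the **representation property** if every closed convex cone in $Y$ equals $C_\psi(x^*)$ for some $x^*\in Y^*$ and some continuous seminorm $\psi$.

The parameter $\alpha\ge0$ of [9] has been absorbed into $\psi$, so $\psi\equiv0$ is allowed. Seminorms are assumed continuous only when this is stated. Note that
$$\ell(C_\psi(x^*))=\{y\in Y\mid x^*(y)=\psi(y)=0\}.\tag{1}$$

**Definition 2 (Kunen-Shelah property).** A family $(x_\xi)_{\xi<\omega_1}$ in a normed space is **convex right-separated** if
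$$x_\xi\notin\operatorname{cl}\operatorname{conv}\{x_\eta\mid\eta>\xi\}\quad\text{for all }\xi<\omega_1.$$
The space has the **Kunen-Shelah property** if it contains no such family.

Several related properties carry this name, and they are compared in [8]. An uncountable subfamily of a convex right-separated family, enumerated in increasing order, is again such a family. We use this relabelling without further comment.

Given a nontrivial convex cone $K\subseteq Y$, a nonempty set $\Omega$ and $f:\Omega\to Y$, consider the problem
$$f(x)\to\min\text{ with respect to }K,\qquad x\in\Omega.\tag{P}$$
Let $\mathcal D(K)$ be the family of nontrivial convex cones $D$ with $K\setminus\{0\}\subseteq\operatorname{int}D$.

**Definition 3 (Efficiency, Henig proper efficiency).** A point $\bar x\in\Omega$ is **efficient**, written $\bar x\in\operatorname{Eff}(\Omega\mid f,K)$, if no $x\in\Omega$ satisfies $f(\bar x)-f(x)\in K\setminus\{0\}$. It is **Henig properly efficient** if $\bar x\in\operatorname{Eff}(\Omega\mid f,D)$ for some $D\in\mathcal D(K)$.

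Finally, $\varphi:Y\to\mathbb R$ is **$K$-increasing** if $\varphi(y-k)\le\varphi(y)$ for all $y\in Y$ and $k\in K$.

## 3 Representation of a Single Cone

The first result is the common form of the computations in [9, Ex. 3 a), b)]. The same series occurs in the usual proof of the Krein-Rutman theorem on strictly positive functionals.

**Proposition 1.** *Let $(y_n^*)_{n\ge1}$ be an equicontinuous sequence in $Y^*$, and let*
$$K=\{y\in Y\mid y_n^*(y)\ge0\text{ for all }n\}.\tag{2}$$
*Then $K=C_\psi(x^*)$, where $x^*:=\sum_n2^{-n}y_n^*$ and $\psi:=\sum_n2^{-n}|y_n^*|$ are continuous.*

*Proof.* Both series are dominated by the continuous seminorm $\sup_n|y_n^*|$. The difference $\psi(y)-x^*(y)$ is a sum of nonnegative terms, and they all vanish exactly when $y\in K$. ∎

In normed spaces there is also an exact dual criterion.

**Proposition 2.** *Let $K$ be a closed convex cone in a normed space $Y$, let $x^*\in K^+$, and put $I:=K^+\cap(x^*-K^+)$. The following assertions are equivalent:*

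*$1^\circ$ $K=C_\psi(x^*)$ for some continuous seminorm $\psi$.*

*$2^\circ$ $\mathbb R_+\cdot I$ is weak\* dense in $K^+$.*

*Proof.* By the bipolar theorem, $2^\circ$ means that $K=\{y\mid y^*(y)\ge0\text{ for all }y^*\in I\}$.

$1^\circ\Rightarrow2^\circ$. Put $V:=\{v^*\in Y^*\mid|v^*|\le\psi\}$. By the Hahn-Banach theorem, $y\in K$ if and only if $(x^*+v^*)(y)\ge0$ for all $v^*\in V$. Since $V=-V$, every functional $\frac12(x^*+v^*)$ lies in $I$, and $2^\circ$ follows.

$2^\circ\Rightarrow1^\circ$. Put $\psi(y):=\sup\{|x^*(y)-2y^*(y)|\mid y^*\in I,\ \|y^*\|\le1\}$. This is a continuous seminorm, and $y\in C_\psi(x^*)$ if and only if $0\le y^*(y)\le x^*(y)$ for all these $y^*$. As $I$ is convex and contains $0$, this is equivalent to $y\in K$. ∎

**Remark 1.** The set $\mathbb R_+\cdot I$ is the smallest face of $K^+$ containing $x^*$. Thus $2^\circ$ says that $x^*$ belongs to the face relative interior of $K^+$ in the sense of Díaz Millán and Roshchina [3], taken in the weak\* topology.

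**Example 1 (Lattice cones).** If $K$ is the positive cone of a normed lattice and $x^*\in K^\#$, then $K=C_\psi(x^*)$ for $\psi(y):=x^*(|y|)$. So for lattice cones a convex base is indeed sufficient.

The next lemma provides the obstruction for general cones.

**Lemma 3.** *Let $K$ be a convex cone in a normed space $Y$, and let $A\subseteq Y$ be bounded. Suppose that $w_i\in Y$ and $b_{i,m}\in K$, for $i$ in an index set $\Gamma$ and $m\in\mathbb N$, satisfy:*

*a) $w_i+b_{i,m}\in K$ for all $i$ and $m$.*

*b) For every finite set $J\subseteq\Gamma$ there is $m$ with $\sum_{i\in J}b_{i,m}\in A-K$.*

*Then every Bishop-Phelps type cone containing $K$ contains $w_i$ for all but countably many $i$.*

*Proof.* Let $K\subseteq C_\psi(x^*)$. Then $x^*\in K^+$, so $\beta_i:=\inf_mx^*(b_{i,m})\ge0$. By b), every finite sum of the $\beta_i$ is at most $\sup_Ax^*<\infty$. Hence $\beta_i=0$ for all but countably many $i$. By a),
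$$\psi(w_i)\le\psi(w_i+b_{i,m})+\psi(b_{i,m})\le x^*(w_i)+2x^*(b_{i,m})\quad\text{for all }m.$$
Thus $\beta_i=0$ implies $w_i\in C_\psi(x^*)$. ∎

**Example 2 (Functions without downward jumps).** Let $Y=D[0,1]$ be the Banach space of right-continuous functions with left limits, with the supremum norm, and let
$$K:=\{y\in Y\mid y\ge0\text{ and }y(r)\ge y(r-)\text{ for all }r\in(0,1]\}.$$
This cone is closed, convex and normal, and $y\mapsto y(1)+\int_0^1y(s)\,ds$ belongs to $K^\#$.

For $r\in(0,1)$ put $w_r:=1_{[0,r)}$ and $b_{r,m}(s):=\max\{0,1-m(s-r)\}\,1_{[r,1]}(s)$. Then $b_{r,m}\in K$, and $w_r+b_{r,m}$ is continuous and nonnegative. For finitely many $r$ and large $m$, the functions $b_{r,m}$ have disjoint supports. So Lemma 3 applies with $A=\mathbb B$. Since no $w_r$ belongs to $K$, the cone $K$ is not of Bishop-Phelps type.

## 4 Spaces with the Representation Property

Example 2 has two ingredients. There are uncountably many constraints, each of which can be violated alone, and each violation can be repaired by adding a narrow bump. In a general space we obtain these from separate sources. The constraints come from a convex right-separated family, and the bumps are polynomials placed in a separable subspace $Z$. To keep the two independent, we need separating functionals that vanish on $Z$.

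### 4.1 Separated families modulo a separable subspace

The first lemma says that the failure of the Kunen-Shelah property persists modulo a separable subspace. Its averaging argument is in the spirit of Pol's three-space theorem for Corson's property (C) [17].

**Lemma 4.** *Let $Y$ be a normed space without the Kunen-Shelah property, and let $Z$ be a separable subspace. Then there are $\delta\in(0,1)$ and $(x_\xi)_{\xi<\omega_1}$ in $\mathbb B$ such that*
$$d\big(x_\xi,\ Z+\operatorname{conv}\{x_\eta\mid\eta>\xi\}\big)\ge\delta\quad\text{for all }\xi<\omega_1.$$

*Proof.* Take a convex right-separated family $(x_\xi)$. For $S\subseteq\omega_1$ write
$$G(S,\xi):=\operatorname{conv}\{x_\eta\mid\eta\in S,\ \eta>\xi\}.$$
After passing to an uncountable subfamily and rescaling, we have $x_\xi\in\mathbb B$ and, for some $\delta\in(0,1)$,
$$d(x_\xi,G(\omega_1,\xi))\ge3\delta\quad\text{for all }\xi.\tag{3}$$
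It suffices to find an uncountable set $S$ with $d(x_\xi,Z+G(S,\xi))\ge\delta$ for all $\xi\in S$. Assume that there is none.

Let $S$ be any uncountable subset of $\omega_1$. The set $S'$ of those $\xi\in S$ with $d(x_\xi,Z+G(S,\xi))\ge\delta$ is countable, since otherwise $S'$ itself would have the required property. For each $\xi\in S\setminus S'$, some point $a$ of a fixed countable dense subset of $Z$ satisfies $d(x_\xi-a,G(S,\xi))<\delta$. One such point serves uncountably many $\xi$.

Repeating this step gives uncountable sets $\omega_1=S_0\supseteq S_1\supseteq\cdots$ and points $a_i\in Z$ with
$$x_\xi\in a_i+G(S_{i-1},\xi)+\delta\mathbb B\quad\text{for all }\xi\in S_i,\ i\ge1.\tag{4}$$
The nonempty sets $G_i:=\operatorname{conv}\{x_\xi\mid\xi\in S_i\}\subseteq\mathbb B$ therefore satisfy $G_i\subseteq a_i+G_{i-1}+\delta\mathbb B$. It follows that $G_n\subseteq a_1+\dots+a_n+G_0+n\delta\mathbb B$, and hence
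$$\|a_1+\dots+a_n\|\le2+n\delta.$$
Now fix $\xi\in S_n$ and average (4) over $i=1,\dots,n$. This yields
$$d(x_\xi,G(\omega_1,\xi))\le\tfrac1n\|a_1+\dots+a_n\|+\delta\le\tfrac2n+2\delta,$$
which contradicts (3) for $n>2/\delta$. ∎

Next we separate each vector from its predecessors as well. For Banach spaces and $Z=\{0\}$, this passage to an almost biorthogonal system is due to [8]. We include a proof of the form needed here.

**Lemma 5.** *Under the assumptions of Lemma 4, there are $\theta\in(0,1)$, a family $(v_\xi)_{\xi<\omega_1}$ in $\mathbb B$ and a bounded family $(v_\xi^*)_{\xi<\omega_1}$ in $Y^*$ such that*
$$v_\xi^*|_Z=0,\qquad v_\xi^*(v_\xi)=1,\qquad v_\xi^*(v_\eta)\le\theta\quad\text{for }\eta\ne\xi.\tag{5}$$

*Proof.* Take $\delta$ and $(x_\xi)$ from Lemma 4. By convex separation there are norm-one functionals $g_\xi^*$ with $g_\xi^*\le g_\xi^*(x_\xi)-\delta$ on $Z+\operatorname{conv}\{x_\eta\mid\eta>\xi\}$. Thus
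$$g_\xi^*|_Z=0,\qquad g_\xi^*(x_\eta)\le g_\xi^*(x_\xi)-\delta\quad\text{for }\eta>\xi.\tag{6}$$
In particular, the points $x_\xi$ have mutual distances at least $\delta$. Put
$$\rho:=\inf\Big\{\sup_{\xi<\omega_1}d(x_\xi,E)\ \Big|\ E\supseteq Z\text{ is a separable subspace of }Y\Big\}.$$
The infimum is attained at the span $E_0$ of a minimizing sequence of subspaces. We have $\rho>0$, because the separable space $\operatorname{cl}E_0$ cannot contain all $x_\xi$.

Let $\rho':=(1-\delta/8)\rho$. For each $\gamma<\omega_1$, the span of $E_0\cup\{x_\eta\mid\eta\le\gamma\}$ is separable. So some $x_\xi$, necessarily with $\xi>\gamma$, has distance greater than $\rho'$ from it. By transfinite recursion we pass to an uncountable subfamily with
$$d\big(x_\xi,\operatorname{span}(E_0\cup\{x_\eta\mid\eta<\xi\})\big)>\rho'\quad\text{for all }\xi.$$
Choose norm-one functionals $h_\xi^*$ that vanish on these spans and satisfy $h_\xi^*(x_\xi)>\rho'$. Then $|h_\xi^*(x_\eta)|\le d(x_\eta,E_0)\le\rho$ for all $\eta$.

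Define $k_\xi^*:=g_\xi^*+(4/\rho)h_\xi^*$ and $c_\xi:=k_\xi^*(x_\xi)$. Then $k_\xi^*$ vanishes on $Z$, and
$$2<g_\xi^*(x_\xi)+4-\delta/2<c_\xi\le5.$$
For $\eta<\xi$ we have $k_\xi^*(x_\eta)=g_\xi^*(x_\eta)\le1<c_\xi-\delta/2$. For $\eta>\xi$, (6) gives
$$k_\xi^*(x_\eta)\le g_\xi^*(x_\xi)-\delta+4<c_\xi-\delta/2.$$
Hence $v_\xi:=x_\xi$, $v_\xi^*:=k_\xi^*/c_\xi$ and $\theta:=1-\delta/10$ have the required properties. ∎

### 4.2 Construction of the cone

**Proposition 6.** *Let $Y$ be a normed space without the Kunen-Shelah property. Then there are a nontrivial, closed, solid, convex cone $K\subseteq Y$ with $K^\#\ne\emptyset$ and an uncountable, closed, bounded set $W\subseteq Y$ such that:*

*$1^\circ$ $\inf_{w\in W}d(w,K)>0$.*

*$2^\circ$ $W\cap D=\emptyset$ for some closed cone $D\in\mathcal D(K)$.*

*$3^\circ$ $W\setminus C$ is countable for every Bishop-Phelps type cone $C\supseteq K$.*

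*Proof.* *Step 1: Polynomials in $Y$.* By Lemma 4, applied to the subspace $\{0\}$, the space $Y$ is not separable. Fix a closed, separable, infinite-dimensional subspace $Z$.

By Markushevich's theorem (see [11, Ch. 1]), there are $z_n\in Z$ and $z_n^*\in Z^*$, $n\ge0$, such that $z_n^*(z_m)$ is $1$ for $n=m$ and $0$ otherwise, and the $z_n^*$ separate the points of $Z$. The theorem allows the vectors to be taken from any dense subspace, so completeness is not needed. Extend the $z_n^*$ continuously to $Y$, and rescale the pairs so that $\|z_n^*\|\le2^{-n}$. Then
$$(Ty)(r):=\sum_{n=0}^\infty z_n^*(y)\,r^n,\qquad r\in[0,1],$$
defines a linear operator $T:Y\to C[0,1]$ with $\|T\|\le2$. It is injective on $Z$, and $(Tz_n)(r)=r^n$. In particular, $T(Z)$ contains all polynomials.

*Step 2: The cone.* Apply Lemma 5 to $Z$, and choose pairwise distinct points $r_\xi\in[0,1]$, $\xi<\omega_1$. Define
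$$p(y):=\min\Big\{\min_{r\in[0,1]}(Ty)(r)-\theta\,d(y,Z),\ \ \inf_{\xi<\omega_1}\big[(Ty)(r_\xi)-v_\xi^*(y)\big]\Big\}$$
and
$$K:=\{y\in Y\mid p(y)\ge0\}.$$
The function $p$ is an infimum of superlinear functions with the common Lipschitz constant $L:=3+\sup_\xi\|v_\xi^*\|$. So $p$ is finite, superlinear and $L$-Lipschitz, and $K$ is a closed convex cone. It is solid and nontrivial because $p(\pm z_0)=\pm1$. By (5),
$$K\cap Z=\{z\in Z\mid Tz\ge0\}.\tag{7}$$

Put $u^*(y):=\int_0^1(Ty)(r)\,dr$. For $y\in K$ we have $Ty\ge\theta\,d(y,Z)\ge0$, so $u^*(y)\ge0$. If $u^*(y)=0$, then $Ty=0$ and $y\in Z$, whence $y=0$. Thus $u^*\in K^\#$.

*Step 3: The set $W$.* Let $\sigma:=(1-\theta)/2$, choose $N$ with $2^{-N}\le\sigma/2$, and put
$$w_\xi:=v_\xi-\sum_{n=0}^Nz_n^*(v_\xi)z_n+\Big(\theta+\frac\sigma2\Big)z_0,\qquad W:=\{w_\xi\mid\xi<\omega_1\}.$$
The set $W$ is bounded. The function $Tw_\xi$ differs from the constant $\theta+\sigma/2$ by at most $\sum_{n>N}2^{-n}\le\sigma/2$, and $w_\xi-v_\xi\in Z$. Hence, for all $\xi$ and $\eta$,
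$$\theta\le Tw_\xi\le1-\sigma,\qquad d(w_\xi,Z)\le1,\qquad v_\eta^*(w_\xi)=v_\eta^*(v_\xi).\tag{8}$$
For $\eta\ne\xi$ we get $L\|w_\xi-w_\eta\|\ge v_\xi^*(w_\xi-w_\eta)\ge1-\theta$. So $W$ is uncountable and closed.

*Step 4: Proof of $1^\circ$ and $2^\circ$.* By (5) and (8),
$$p(w_\xi)\le(Tw_\xi)(r_\xi)-1\le-\sigma.$$
Therefore $d(w_\xi,K)\ge\sigma/L$, which proves $1^\circ$.

The function $p+\sigma u^*$ is continuous, superlinear and positive on $K\setminus\{0\}$. Its value at $w_\xi$ is at most $-\sigma+\sigma(1-\sigma)<0$. So $D:=\{y\mid p(y)+\sigma u^*(y)\ge0\}$ satisfies $2^\circ$.

*Step 5: Proof of $3^\circ$.* Let $b_{\xi,m}\in Z$ be given by
$$(Tb_{\xi,m})(r)=\big(1-(r-r_\xi)^2\big)^m.$$
By (7), $b_{\xi,m}\in K$. We verify the assumptions of Lemma 3.

a) For $y:=w_\xi+b_{\xi,m}$, (5) and (8) give
$$Ty\ge\theta\ge\theta\,d(y,Z),\qquad(Ty)(r_\eta)\ge\theta\ge v_\eta^*(y)\ \ (\eta\ne\xi),\qquad(Ty)(r_\xi)\ge\theta+1>v_\xi^*(y).$$
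Thus $y\in K$.

b) Let $J\subseteq\omega_1$ be finite. Choose $\kappa\in(0,1)$ such that the points $r_\xi$, $\xi\in J$, are more than $2\kappa$ apart. Each $r\in[0,1]$ lies within distance $\kappa$ of at most one of them. Hence, for large $m$,
$$\sum_{\xi\in J}Tb_{\xi,m}\le1+|J|(1-\kappa^2)^m\le2.$$
By (7), $\sum_{\xi\in J}b_{\xi,m}\in2z_0-K$.

Lemma 3 with $A=\{2z_0\}$ now gives $3^\circ$. ∎

**Remark 2.** By $1^\circ$ and $3^\circ$, the cone $K$ is not even an intersection of countably many Bishop-Phelps type cones.

### 4.3 Results for real normed spaces

For a cone $K$ and $\varepsilon>0$, put $K_\varepsilon:=\{y\in Y\mid d(y,K)\le\varepsilon\|y\|\}$. We can now state the main result.

**Theorem 7.** *For a real normed space $Y$, the following assertions are equivalent:*

*$1^\circ$ $Y$ has the representation property.*

*$2^\circ$ Every closed, pointed, convex cone in $Y$ equals $C_\psi(x^*)$ for some $x^*\in Y^*$ and some continuous norm $\psi$.*

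*$3^\circ$ For every closed, solid, convex cone $K$ with $K^\#\ne\emptyset$ and every $\varepsilon>0$, there are $x^*\in Y^*$ and a seminorm $\psi$, not necessarily continuous, with $K\subseteq C_\psi(x^*)\subseteq K_\varepsilon$.*

*$4^\circ$ $Y$ has the Kunen-Shelah property.*

*$5^\circ$ Every nonempty closed convex subset of $Y$ is an intersection of at most countably many closed half-spaces.*

For Banach spaces, the equivalence of $4^\circ$ and $5^\circ$ is known [2, 8].

*Proof.* $1^\circ\Rightarrow2^\circ$. Replacing $\psi$ by $\max\{\psi,|x^*|\}$ does not change $C_\psi(x^*)$. By (1), the new seminorm is a norm if the cone is pointed.

$2^\circ\Rightarrow3^\circ$. A cone with $K^\#\ne\emptyset$ is pointed, so we can achieve $C_\psi(x^*)=K$.

$3^\circ\Rightarrow4^\circ$. Assume that $4^\circ$ fails, and take $K$ and $W$ from Proposition 6. Since $W$ is bounded and has positive distance from $K$, it misses $K_\varepsilon$ for small $\varepsilon$. But every Bishop-Phelps type cone containing $K$ meets $W$. So $3^\circ$ fails.

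$4^\circ\Rightarrow5^\circ$. Let $F$ be a nonempty closed convex set that is not such an intersection. For $\xi<\omega_1$, choose recursively a point $x_\xi\in\big(\bigcap_{\eta<\xi}H_\eta\big)\setminus F$ and a closed half-space $H_\xi\supseteq F$ with $x_\xi\notin H_\xi$. All later points lie in $H_\xi$, so $(x_\xi)$ is convex right-separated.

$5^\circ\Rightarrow1^\circ$. Write a closed convex cone as $K=\bigcap_n\{y\mid y_n^*(y)\ge c_n\}$ with $\|y_n^*\|\le1$, taking $y_n^*=0$ and $c_n=0$ if $K=Y$. Since $K$ is a cone, $c_n\le0$ and $y_n^*\in K^+$. Hence (2) holds, and Proposition 1 applies. ∎

To compare the representation property with separability, we use three published results:

- Every nonseparable reflexive Banach space has an uncountable biorthogonal system (see [11]).
- Under the continuum hypothesis, there is a nonseparable Banach space that is hereditarily Lindelöf in its weak topology (Kunen; see [15, Sec. 7]).
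- Under Martin's Maximum, every nonseparable Banach space has an uncountable biorthogonal system (Todorcevic [18]).

**Corollary 8.** *The following assertions hold:*

*$1^\circ$ Every separable normed space has the representation property.*

*$2^\circ$ A reflexive Banach space has the representation property if and only if it is separable.*

*$3^\circ$ Under the continuum hypothesis, some nonseparable Banach space has the representation property.*

*$4^\circ$ Under Martin's Maximum, a normed space has the representation property if and only if it is separable.*

*Proof.* The complement of a nonempty closed convex set is a union of open half-spaces. If $Y$ is hereditarily Lindelöf in the weak topology, in particular if $Y$ is separable, then countably many of them have the same union. So Theorem 7 gives $1^\circ$ and $3^\circ$.

Now let $Y$ be nonseparable, under the assumptions of $2^\circ$ or $4^\circ$. Its completion has a biorthogonal system $(e_\xi,e_\xi^*)_{\xi<\omega_1}$. Passing to a subfamily, we may assume that $\|e_\xi^*\|\le M$ for all $\xi$. Choose $x_\xi\in Y$ with $\|x_\xi-e_\xi\|<1/(3M)$. Then $e_\xi^*(x_\xi)>2/3$, while $e_\xi^*(x_\eta)<1/3$ for $\eta\ne\xi$. So $(x_\xi)$ is convex right-separated, and Theorem 7 applies. ∎

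**Remark 3.** Martin's Maximum is consistent if a supercompact cardinal is [4]. Under this consistency assumption, ZFC does not decide whether the representation property characterizes the separable Banach spaces.

For the usual nonseparable spaces no additional axiom is needed. For instance, the functions $1_{[r,1]}$, $0<r<1$, and the jump functionals form an uncountable biorthogonal system in $D[0,1]$. This space embeds into $\ell_\infty$ by evaluation at the rationals, and hence into $L_\infty[0,1]$. So Proposition 6 applies to both.

### 4.4 Results for real topological-linear spaces

We return to the general setting of [9]. For a continuous seminorm $q$ on $Y$, let $Y_q$ be the space $Y/\ker q$ with the norm induced by $q$, and let $\pi_q:Y\to Y_q$ be the canonical map. The next theorem shows that if all closed convex cones are representable, then the formula of Proposition 1 already represents all of them.

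**Theorem 9.** *For a real topological-linear space $Y$, the following assertions are equivalent:*

*$1^\circ$ $Y$ has the representation property.*

*$2^\circ$ Each closed convex cone is closed with respect to a single continuous seminorm, and $Y_q$ has the Kunen-Shelah property for every continuous seminorm $q$.*

*$3^\circ$ Each closed convex cone has the form (2) for an equicontinuous sequence in $Y^*$.*

*Proof.* $1^\circ\Rightarrow2^\circ$. The cone $C_\psi(x^*)$ is closed with respect to $\psi+|x^*|$. This gives the first part.

Let $q$ be a continuous seminorm and $K\subseteq Y_q$ a closed, solid, convex cone. By $1^\circ$, we can write $\pi_q^{-1}(K)=C_\psi(x^*)$. By (1), both $x^*$ and $\psi$ vanish on $\ker q$. They therefore induce a linear functional $\tilde x^*$ and a seminorm $\tilde\psi$ on $Y_q$. The functional $\tilde x^*$ is continuous, being nonnegative on the solid cone $K$, and $K=C_{\tilde\psi}(\tilde x^*)$. The seminorm $\tilde\psi$ need not be continuous, but Theorem 7 ($3^\circ\Rightarrow4^\circ$) does not require this. Hence $Y_q$ has the Kunen-Shelah property.

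$2^\circ\Rightarrow3^\circ$. Let the convex cone $K$ be closed with respect to $q$. Then $K+\ker q=K$, and $\pi_q(K)$ is closed in $Y_q$. By Theorem 7 and the last step of its proof, $\pi_q(K)$ has the form (2) for a sequence in the unit ball of $Y_q^*$. Composing with $\pi_q$ gives the required sequence.

$3^\circ\Rightarrow1^\circ$. This is Proposition 1. ∎

**Corollary 10.** *The following assertions hold:*

*$1^\circ$ A Fréchet space has the representation property if and only if it is isomorphic to a Banach space with the Kunen-Shelah property.*

*$2^\circ$ The strong dual of a separable reflexive Fréchet space has the representation property. This applies to the non-normable space of real tempered distributions.*

*Proof.* $1^\circ$ By Theorem 7, it remains to exclude non-normable Fréchet spaces $Y$. By Eidelheit's theorem (see [14, Ch. 26]), such a space admits a continuous, open, linear surjection $Q:Y\to\mathbb R^{\mathbb N}$. Suppose that $Q^{-1}(\mathbb R_+^{\mathbb N})=C_\psi(x^*)$ with $\psi$ continuous. By (1), the kernel of $\psi+|x^*|$ is $\ker Q$. This seminorm then induces a continuous norm on $\mathbb R^{\mathbb N}$, which is impossible.

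$2^\circ$ Let $Y$ be the strong dual of such a space $E$, so that $Y^*=E$. Given a closed convex cone $K\subseteq Y$, take a dense sequence $(e_n)$ in $K^+\subseteq E$. Since $E$ is metrizable, there are $\lambda_n>0$ with $\lambda_ne_n\to0$. The sequence $(\lambda_ne_n)$ is bounded in $E$, hence equicontinuous on $Y$. It satisfies (2) by the bipolar theorem. ∎

### 4.5 Scalarization results

Let $\varphi$ be $K$-increasing and $a\in Y$. A standard sufficient condition for the efficiency of $\bar x\in\Omega$ in (P) is
$$\operatorname{argmin}_{x\in\Omega}\varphi(f(x)-a)=\{x\in\Omega\mid f(x)=f(\bar x)\}.\tag{9}$$
We now determine the normed spaces in which seminorm-linear functions make this condition necessary as well.

**Theorem 11.** *Let $Y$ be a real normed space.*

*$1^\circ$ Suppose that $Y$ has the Kunen-Shelah property, and let $K$ be a nontrivial closed convex cone. Then there is a continuous, $K$-increasing, seminorm-linear function $\varphi$ such that, for every problem (P) and every $\bar x\in\Omega$,*
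$$\bar x\in\operatorname{Eff}(\Omega\mid f,K)\iff\text{(9) holds with }a=f(\bar x).$$

*$2^\circ$ Suppose that $Y$ does not have the Kunen-Shelah property. Then there are a nontrivial, closed, solid, convex cone $K$ with $K^\#\ne\emptyset$ and a closed bounded set $\Omega\subseteq Y$ such that, for $f$ the identity, $\bar x=0$ is Henig properly efficient, but (9) fails for every $a\in Y$ and every $K$-increasing seminorm-linear function $\varphi$.*

*Proof.* $1^\circ$ By Theorem 7, $K=C_\psi(x^*)$ with $\psi$ continuous. The rest is the argument of [12] and [9, Sec. 3]. The sublinear function $\varphi:=x^*+\psi$ satisfies $\{y\mid\varphi(y)\le0\}=-K$, so it is $K$-increasing. Moreover, $\bar x$ is efficient if and only if $\varphi(f(x)-f(\bar x))>0=\varphi(0)$ whenever $f(x)\ne f(\bar x)$.

$2^\circ$ Take $K$, $W$ and $D$ from Proposition 6, and put $\Omega:=\{0\}\cup(-W)$. Since $W\cap D=\emptyset$, we have $0\in\operatorname{Eff}(\Omega\mid f,D)$. So $0$ is Henig properly efficient.

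Let $\varphi=x^*+\psi$ be $K$-increasing. Then $\varphi(-k)\le0$ for all $k\in K$, that is, $K\subseteq C_\psi(x^*)$. By Proposition 6 ($3^\circ$), some $w\in W$ satisfies $\varphi(-w)\le0$. For every $a\in Y$ this gives
$$\varphi(-w-a)\le\varphi(-w)+\varphi(-a)\le\varphi(0-a).$$
Since $-w\in\Omega\setminus\{0\}$, condition (9) fails. ∎

**Remark 4.** In $2^\circ$, the function $y\mapsto-p(-y)=\inf\{t\in\mathbb R\mid y\in tz_0-K\}$ is continuous, sublinear and $K$-increasing, and it satisfies (9) with $a=0$. It is the Gerstewitz function of $K$ in the direction $z_0$. The failure is therefore caused by the seminorm-linear form itself.

## 5 Conclusions

Passing from equivalent norms to seminorms removes Petschke's restriction entirely in separable normed spaces and in some non-normable spaces. There, every closed ordering cone is of Bishop-Phelps type. Among normed spaces, the exact limit of this phenomenon is the Kunen-Shelah property. Beyond it, a convex base and a nonempty interior together do not guarantee even an approximate representation, and seminorm-linear scalarization can miss Henig properly efficient solutions.

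The cone of Example 2 is normal, but the general construction of Proposition 6 does not give normality. We do not know whether every normed space without the Kunen-Shelah property contains a closed, normal cone with a convex base that is not of Bishop-Phelps type.
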